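# Safe but Dominated: When Conflict-Averse Weights and Constraint Rectification Reach the Pareto Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-Rectified Multi-Objective Policy Optimization (CR-MOPO) ascends an adaptively weighted sum of objectives while the policy is safe, and descends a violated constraint otherwise. We determine when this combination approaches the safe Pareto frontier in tabular problems. Without constraints, every sequence of weights succeeds. With one constraint, conflict-averse weights computed in the Fisher metric succeed, and the last iterate has Pareto gap $O(T^{-1/2})$. With two constraints, the same weights can oscillate forever, so that almost every output is worse than some safe policy by a fixed margin in every objective. We then show that no continuous rule that computes weights from the Gram matrix of the gradients escapes such failures: it succeeds on all constrained problems if and only if it is a fixed linear scalarization. Momentum on the weights helps only if it forgets at rate $o(1/\tau)$. Finally, making rectification reversible restores convergence for arbitrary weights.

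## 1. Introduction

Reinforcement learning (RL) in safety-critical systems must often trade off several rewards under hard limits on several costs. Gu et al. [1] address this setting with CR-MOPO, which joins two established tools. Gradient manipulation reweights the objectives at every step to avoid conflicts among them. Constraint rectification replaces the objective step by a descent step on a cost whenever that cost is too high.

The guarantee in [1] compares a randomly selected iterate with one safe policy fixed in advance. It leaves open the possibility that each iterate is dominated by a different safe policy. This leads to the question:

**Which ways of weighting the objectives reach the safe Pareto frontier when combined with constraint rectification?**

The answer rests on one observation. Every iterate is nearly optimal for the sum of all rewards and penalties applied so far. The number of past rectification steps therefore acts as a Lagrange multiplier that can never decrease. When the weights change, the policy may keep paying a penalty for a constraint that is no longer binding.

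Our contributions are as follows. (1) We find a sharp threshold for the conflict-averse natural policy gradient (CA-NPG) weights in the Fisher metric: they succeed with one constraint and can fail with two. (2) We characterize the continuous weight rules and regular momentum schedules that succeed on all problems. (3) We give a reversible form of rectification that works with any weights.

## 2. Related Work

**Safe Reinforcement Learning.** Switching between objective and constraint steps goes back to Polyak [2]. CRPO [3] applies it to natural policy gradient (NPG) and obtains an $O(T^{-1/2})$ rate for one objective and a randomly selected iterate. Li et al. [4] learn a safe Pareto optimal policy in an unknown environment, using a fixed smooth Tchebycheff scalarization and projections of occupancy measures.

**Multi-Objective Optimization.** MGDA [5], CAGrad [6] and Nash-MTL [7] compute their weights from the Gram matrix of the gradients. General analyses of such rules give rates for Pareto stationarity [8]. Zhou et al. [9] show that sampling noise can make these rules fail, and propose momentum on the weights as a remedy. Our failures occur with exact gradients. Boudou et al. [10] show that only positively affine aggregation preserves monotonicity of gradient operators. Our characterization has a similar form but concerns Pareto optimality, and the obstruction disappears when the constraints are removed.

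Besides [1], the closest work is that of Kim et al. [11]. Their general convergence theorem for switching NPG updates assumes that the objective weights converge. We need no such assumption for our last-iterate rates, and we show that it cannot be dropped in general.

Several of our ideas have precedents. The upper bound in Lemma A.1 is the usual NPG regret bound [12, 13], and the lower bound is related to the nonnegativity of regret in [14]. Together they give a discrete, changing-reward analogue of the fact that the NPG flow passes through entropy-regularized optima [15]. Our counterexamples have geometrically growing phases, as in Shapley's example for fictitious play [16]. Undoing earlier corrections is the idea behind the projection methods of Hildreth and Bregman [17, 18].

## 3. Preliminaries and Problem Formulation

### 3.1 Constrained Multi-Objective RL

Consider a finite Markov decision process with discount factor $\gamma$. It has rewards $r=(r_1,\dots,r_m)$, $m\ge2$, and costs $g=(g_1,\dots,g_p)$, all with values in $[0,r_{\max}]$. Put $H=r_{\max}/(1-\gamma)$. For a scalar reward $u$, write $J_u(\pi)$, $Q_u^\pi$ and $A_u^\pi$ for the return, action-value function and advantage. With $\nu_\pi$ the normalized discounted visitation measure, the performance difference lemma [19] states

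$$J_u(\pi')-J_u(\pi)=\frac{1}{1-\gamma}\,\mathbb E_{\nu_{\pi'}}[A_u^\pi]. \tag{1}$$

Let $F=(J_{r_i})_{i\le m}$ and $G=(J_{g_j})_{j\le p}$. A policy is *safe* if $G(\pi)\le c$. For vectors, $|\cdot|$ is the $\ell_1$ norm.

### 3.2 The Safe Pareto Gap

**Definition 3.1.** The safe Pareto gap of a policy $\pi$ is

$$\operatorname{Gap}(\pi)=\Big[\max_{\pi'\text{ safe}}\ \min_i\big(F_i(\pi')-F_i(\pi)\big)\Big]_+ .$$

A safe policy has zero gap exactly when it is weakly Pareto optimal among safe policies. For every nonzero $\mu\in\mathbb R^m_+$,

$$\operatorname{Gap}(\pi)\le\max_{\pi'\text{ safe}}\big[\mu^\top(F(\pi')-F(\pi))\big]_+\big/|\mu|. \tag{2}$$

## 4. Constraint Rectification with General Weights

### 4.1 The Algorithm

We use softmax policies and exact policy evaluation. The vectors $\mu$ and $b$ below record the accumulated weights and rectification steps. CR-MOPO is Algorithm 1 without step 2. The version with step 2 is our *reversible* variant.

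**Algorithm 1.** Start from a full-support policy $\pi_0$, with $\mu=0$ and $b=0$. For $t=0,\dots,T-1$:

1. If $G_j(\pi_t)>c_j+\beta$ for some $j$, pick any such $j$, set $u_t=-g_j$, and add $\eta$ to $b_j$.
2. *(Reversible variant only.)* Otherwise, if $b_j>0$ and $G_j(\pi_t)<c_j-\beta$ for some $j$, pick any such $j$, set $u_t=g_j$, and subtract $\eta$ from $b_j$.
3. Otherwise, *accept* $\pi_t$. Choose weights $\lambda_t$, set $u_t=\lambda_t^\top r$, and add $\eta\lambda_t$ to $\mu$.
4. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\eta Q^{\pi_t}_{u_t}(s,a)\big)$.

The output $\pi_{\rm out}$ is a uniformly chosen accepted iterate.

### 4.2 Weight Rules

Let $\tilde F$ be the Fisher matrix, and let $\nabla F$ have the objective gradients as columns. The *Gram matrix* is

$$M(\pi)=\nabla F^\top(\tilde F+\psi I)^\dagger\,\nabla F$$

for a fixed $\psi\ge0$. We call $\psi=0$ the Fisher case. We also allow the Euclidean choice $M=\nabla F^\top\nabla F$.

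A *weight rule* is a map $\Lambda$ from positive semidefinite matrices to weights. At the $\tau$-th accepted iterate $\pi_{(\tau)}$, it is applied with momentum $\alpha_\tau\in[0,1]$:

$$\lambda_{(\tau)}=\alpha_\tau\lambda_{(\tau-1)}+(1-\alpha_\tau)\Lambda\big(M(\pi_{(\tau)})\big),\qquad \lambda_{(0)}=\Lambda(M(\pi_0)). \tag{3}$$

A *minimum-norm rule* minimizes $\lambda^\top M\lambda$ over a fixed compact convex set $\mathcal W$ of weights. Maximizing over the direction in the CA-NPG problem [1, Eq. (7)] leaves exactly such a minimization, with $\psi=\psi_2/\psi_1$ and

$$\mathcal W=\big\{(\xi_i(\vartheta_i+\psi_2))_{i\le m}:\ \vartheta\ge0,\ |\vartheta|=1\big\}. \tag{4}$$

Here $\xi_i>0$ are the preferences and $\psi_1,\psi_2$ are the penalty parameters of CA-NPG. Measuring its proximity penalty in the Fisher norm, around the averaged natural gradient, gives the same $\mathcal W$ with $\psi=0$. MGDA corresponds to $\xi=\mathbf 1$ and $\psi_2=0$.

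### 4.3 Comparison with the Guarantee of Gu et al.

Step 4, with scalar weights, is the update analyzed in [1, Assumption 5.1 and Lemma A.1], with $1/(1-\gamma)$ absorbed into $\eta$. We do not study the damped step displayed in [1, Eq. (8)].

Theorem 5.2 of [1] bounds $\mathbb E\min_i(F_i(\pi^*)-F_i(\pi_{\rm out}))$ for a fixed safe $\pi^*$. In $\mathbb E\operatorname{Gap}(\pi_{\rm out})$, the competitor may depend on the output. Our counterexamples do not contradict their inequality. They show that it does not imply approximate Pareto optimality.

## 5. Theoretical Analysis

**Assumption 5.1.** All weights, including the values of $\Lambda$ and the elements of $\mathcal W$, satisfy $\lambda\ge0$ and $B_2\le|\lambda|\le B_1$, where $B_2>0$ and $B_1\ge1$. Some policy $\bar\pi$ satisfies $G(\bar\pi)\le c-\varsigma\mathbf 1$ with $\varsigma>0$.

This assumption holds throughout, including in the counterexamples. Unless stated otherwise, the algorithm is CR-MOPO with $\eta=\Theta(T^{-1/2})$ and $0\le\beta=O(T^{-1/2})$, as in [1], and $T$ is large. Proofs are in Appendix A.

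**Theorem 5.2 (At most one constraint).**

(a) *For any $p$ and any weights, every policy $\pi$ with $G(\pi)\le G(\pi_T)$ satisfies $\min_i(F_i(\pi)-F_i(\pi_T))\le O(T^{-1/2})$. In particular, $\operatorname{Gap}(\pi_T)=O(T^{-1/2})$ when $p=0$.*

(b) *Let $p=1$, and use a minimum-norm rule with $\psi=0$ and $\alpha_\tau=0$. Then $\operatorname{Gap}(\pi_T)=O(T^{-1/2})$ and $G(\pi_T)\le c+O(T^{-1/2})$.*

The constants do not depend on the number of states. Every benchmark task in [1] has a single constraint. A second constraint changes the answer.

**Theorem 5.3 (Two constraints).** *Use the minimum-norm rule over (4), with any $m\ge2$, $\xi>0$ and $\psi_2\ge0$, any of the Gram matrices above, and $\alpha_\tau=0$. There are a problem with five states, two actions and two constraints, an initial policy, and $\epsilon_0>0$, all independent of $T$, such that*

$$\Pr\big(\operatorname{Gap}(\pi_{\rm out})\ge\epsilon_0\big)\ge1-O(T^{-1/2}\log T).$$

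Averaging the iterates does not help. Mixing the visitation measures of the dominating policies gives one safe policy that exceeds $\mathbb E F(\pi_{\rm out})$ by $\epsilon_0-o(1)$ in every objective.

Call a rule and a momentum schedule *consistent* if $\mathbb E\operatorname{Gap}(\pi_{\rm out})\to0$ on every problem and from every full-support initial policy.

**Theorem 5.4 (All weight rules).**

(a) *Suppose $\Lambda$ is continuous at two positive definite matrices where its values are not proportional, and $\liminf_\tau\tau(1-\alpha_\tau)>0$. There are a problem with five states, $4m$ actions, $m+3$ constraints and $\gamma=4/5$, an initial policy, and $\epsilon_0>0$, all independent of $T$, such that every accepted iterate after the first $O(\sqrt T)$ has gap at least $\epsilon_0$.*

(b) *If all values of $\Lambda$ are proportional, or if $\tau(1-\alpha_\tau)\to0$, then the method is consistent.*

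*Consequently, let $\Lambda$ be continuous and let $\tau(1-\alpha_\tau)$ have a limit in $[0,\infty]$. The method is consistent if and only if $\Lambda$ has a fixed direction or the limit is zero.*

Part (a) applies to CA-NPG and MGDA. The minimizer over (4) is unique and continuous at positive definite matrices, and suitable diagonal matrices select different vertices. Part (a) also covers both $\alpha_\tau=0$ and the schedule $1-\alpha_\tau=(1-\gamma)/(m\tau\sqrt{|\mathcal S||\mathcal A|})$ permitted in [1]. The size of our problem does not depend on the schedule, so there is no circularity.

**Theorem 5.5 (Reversible rectification).** *Run the reversible variant with $\eta=\Theta(T^{-1/2})$ and $\beta=\Theta(T^{-1/4})$. For any $p$ and any weights, the last accepted iterate exists and has gap and constraint violation $O(T^{-1/4})$.*

## 6. Hard Instances

**Environment Settings.** Both problems have five absorbing states, a uniform initial distribution and $\gamma=4/5$. Thus $F(\pi)=\sum_s\mathbb E_{\pi(\cdot|s)}r$, and likewise for $G$. We use signed rewards and costs. Shifting them, and the thresholds accordingly, changes neither the iterates nor the gaps.

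Since $Q_u^\pi(s,a)-u(s,a)$ does not depend on $a$,

$$\pi_t(a|s)\propto\pi_0(a|s)\exp\big(\mu_t^\top r(s,a)-b_t^\top g(s,a)\big). \tag{5}$$

Specifying the logits as affine functions of $(\mu,b)$ therefore specifies the rewards, the costs and $\pi_0$.

A *binary* state $s$ has actions $\pm1$, with rewards $\pm r_s$, costs $\pm g_s$ and logits $\pm\ell_s$. With $q_s=\tanh\ell_s$, it contributes $q_sr_s$ to $F$ and $q_sg_s$ to $G$.

The Gram matrix is also additive. Let $\Sigma_s=\operatorname{diag}(\pi_s)-\pi_s\pi_s^\top$, where $\pi_s=\pi(\cdot|s)$, and let $\mathbf r_s$ have rows $r(s,a)^\top$. Then

$$M=\sum_s\mathbf r_s^\top\varphi(\Sigma_s)\mathbf r_s,\qquad \varphi(x)=\frac{x^2}{x/5+\psi},\quad\varphi(0)=0. \tag{6}$$

In the Euclidean case $\varphi(x)=x^2$. A binary state contributes $\omega(\ell_s)r_sr_s^\top$, where $\omega$ is positive, continuous and vanishes at $\pm\infty$.

**Instance I (for Theorem 5.3).** The vertices $w^1,\dots,w^m$ of (4) are linearly independent. Choose $Z\in\mathbb R^m$ with $Z^\top w^1=1$ and $Z^\top w^i=-1$ for $i\ge2$. The positive vector $Y$ with $Y_i=1/(\xi_i(1+m\psi_2))$ satisfies $Y^\top w^i=1$ for all $i$. Put

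$$\theta=Y^\top\mu,\qquad z=Z^\top\mu,\qquad x=2(b_1-b_2)-z,\qquad y=y_0+4z-(b_1-b_2).$$

All states are binary, $c_1=c_2=1$, and

$$\ell_{1,2}=\ell_0+\theta-|b|\pm\epsilon x,\qquad \ell_3=10\epsilon y,\qquad \ell_{3+j}=\epsilon^2(\theta/30-b_j)\quad(j=1,2).$$

The sign of $x$ selects the weights, and the sign of $y$ selects the binding constraint. The point $(x,y)$ spirals outward. State $3+j$ offers a gain in every objective at the price of cost $j$ alone. The policy declines it, even while constraint $j$ is slack, because $b_j$ is large.

**Instance II (for Theorem 5.4).** Let $M^\pm$ be the two given matrices. Choose $Z$ with $Z^\top\Lambda(M^\pm)=\mp3|\Lambda(M^\pm)|$. Let $n_1,\dots,n_m$ be the coordinate vectors and $n_{m+1}=-\mathbf 1$. Put

$$\theta=\theta_0+|\mu|,\qquad z=\theta_0+Z^\top\mu,\qquad \zeta=\mu-\sum_{l=1}^{m+1}b_{2+l}\,n_l,$$

$$y_1=k|\mu|+Z^\top\mu-b_1,\qquad y_2=k|\mu|-Z^\top\mu-b_2,\qquad x=z+y_2-y_1 .$$

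States 1, 2, 4 and 5 are binary, with each action copied $2m$ times, and

$$\ell_j=\epsilon y_j,\qquad \ell_{3+j}=\epsilon^2(\delta|\mu|-b_j)\quad(j=1,2).$$

For $\sigma=\pm$, let $V^\sigma$ consist of $m$ scaled eigenvectors of $M^\sigma$ and their negatives, with $\varphi(\frac1{2m})\sum_{v\in V^\sigma}vv^\top=M^\sigma$. State 3 has the actions $(\sigma,v)$, $v\in V^\sigma$, with logits $\sigma\epsilon^2x+v^\top\zeta$. The thresholds are $c_1=c_2=0$ and $c_{2+l}=\chi>0$.

State 3 presents $M^+$ or $M^-$ to the rule according to the sign of $x$. The counters $b_1,b_2$ compute running maxima, which hold this sign until the weights have responded and then reverse it.

## 7. Conclusion

Conflict avoidance in the Fisher metric is compatible with rectification of one constraint, but not of two. For general constraints, a continuous Gram-matrix rule succeeds only if it is a fixed scalarization or is slowed down by momentum. Allowing rectification steps to be undone removes the obstruction. Our results assume tabular policies and exact evaluation, and the counterexamples have small margins and non-uniform initial policies. We do not know whether the rate in Theorem 5.5 can be improved.

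## References

[1] S. Gu, B. Sel, Y. Ding, L. Wang, Q. Lin, A. Knoll, M. Jin. Safe and balanced: A framework for constrained multi-objective reinforcement learning. arXiv:2405.16390, 2024.

[2] B. T. Polyak. A general method for solving extremum problems. *Soviet Math. Doklady*, 1967.

[3] T. Xu, Y. Liang, G. Lan. CRPO: A new approach for safe reinforcement learning with convergence guarantee. *ICML*, 2021.

[4] C. Li, Y. Shu, S. Gao, S. Qiu, G. Jiang. Safe multi-objective reinforcement learning: Zero constraint violation and primal-averaging convergence. arXiv:2610.39409, 2026.

[5] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Mathématique*, 2012.

[6] B. Liu, X. Liu, X. Jin, P. Stone, Q. Liu. Conflict-averse gradient descent for multi-task learning. *NeurIPS*, 2021.

[7] A. Navon et al. Multi-task learning as a bargaining game. *ICML*, 2022.

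[8] Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

[9] S. Zhou et al. On the convergence of stochastic multi-objective gradient manipulation and beyond. *NeurIPS*, 2022.

[10] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

[11] D. Kim, M. Hong, J. Park, S. Oh. Conflict-averse gradient aggregation for constrained multi-objective reinforcement learning. *ICLR*, 2025.

[12] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.

[13] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

[14] E. Gofer, Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.

[15] J. Müller, S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

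[16] L. Shapley. Some topics in two-person games. *Advances in Game Theory*, 1964.

[17] C. Hildreth. A quadratic programming procedure. *Naval Res. Logist. Quart.*, 1957.

[18] L. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.*, 1967.

[19] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[20] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

## Appendix A. Proofs

Put $h=B_1H$. Let $N_t$ count the accepted iterates before time $t$. The set of visitation measures is convex [20], so mixing with $\bar\pi$ gives

$$G(\pi)\le c+\beta\mathbf 1\ \Longrightarrow\ \|F(\pi')-F(\pi)\|_\infty\le H\beta/\varsigma\ \text{ for some safe }\pi'. \tag{7}$$

**Lemma A.1 (Two-sided regret bound).** *Define*

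$$\operatorname{Reg}_t(\pi)=\eta\sum_{k<t}\big(J_{u_k}(\pi)-J_{u_k}(\pi_k)\big),\qquad K=\frac{\max_{s,a}\log(1/\pi_0(a|s))+\eta^2h^2T/8}{1-\gamma}.$$

*In both variants, for all $t\le T$ and all $\pi$, we have $\operatorname{Reg}_t(\pi)\le K$ and $\operatorname{Reg}_t(\pi_t)\ge0$. Moreover,*

$$\mu_t^\top(F(\pi)-F(\pi_t))\le K+b_t^\top(G(\pi)-G(\pi_t)), \tag{8}$$

$$\varsigma|b_t|+\eta\beta(t-N_t)\le K+H|\mu_t|. \tag{9}$$

*Proof.* The update reads $\log(\pi_{k+1}/\pi_k)=\eta A_k-\delta_k(s)$, where $A_k=A^{\pi_k}_{u_k}$ and $\delta_k(s)=\log\mathbb E_{\pi_k(\cdot|s)}e^{\eta A_k}$. Jensen's inequality and Hoeffding's lemma give $0\le\delta_k\le\eta^2h^2/8$. By (1),

$$(1-\gamma)\operatorname{Reg}_t(\pi)=\mathbb E_{\nu_\pi}\Big[\log\frac{\pi_t}{\pi_0}+\sum_{k<t}\delta_k\Big].$$

This gives the upper bound. For $\pi=\pi_t$, the first term is an average of KL divergences, which gives the lower bound. Subtracting the two bounds yields (8).

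For (9), write $j_k$ for the constraint used at a non-accepted step. Then

$$\operatorname{Reg}_t(\bar\pi)=\eta\sum_{k\text{ accepted}}\lambda_k^\top(F(\bar\pi)-F(\pi_k))+b_t^\top(c-G(\bar\pi))+\eta\sum_{k\text{ not accepted}}|G_{j_k}(\pi_k)-c_{j_k}|.$$

The three terms are at least $-H|\mu_t|$, $\varsigma|b_t|$ and $\eta\beta(t-N_t)$. ∎

Our step size gives $K=O(1)$. For CR-MOPO, $|b_T|=\eta(T-N_T)$, so (9) implies

$$N_T=\Theta(T),\qquad|\mu_T|=\Theta(\sqrt T). \tag{10}$$

**Lemma A.2 (One step).** *Let each of $u,u'$ have the form $\lambda^\top r$ or $\pm g_j$. Let $\pi^+$ be the update of $\pi$ for $u$, with $\eta\le(1-\gamma)/(11h)$. Then*

$$|J_{u'}(\pi^+)-J_{u'}(\pi)|\le\iota:=2\eta h^2/(1-\gamma).$$

*If $\langle A^\pi_u,A^\pi_{u'}\rangle\ge\|A^\pi_u\|^2$ in $L^2(\nu_\pi)$, then $J_{u'}(\pi^+)\ge J_{u'}(\pi)$.*

*Proof.* Put $A=A_u^\pi$ and $d=\pi^+/\pi-1$. Write $e^{\eta A}=1+\eta A+\varrho$ with $0\le\varrho\le\eta^2A^2$, and let $\bar\varrho(s)$ be the mean of $\varrho$ under $\pi(\cdot|s)$. Then

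$$d-\eta A=\frac{\varrho-\bar\varrho-\eta A\bar\varrho}{1+\bar\varrho},\qquad\text{so}\qquad\mathbb E_{\nu_\pi}|d-\eta A|\le3\eta^2\|A\|^2 .$$

At each state, $d$ has mean zero and $\mathbb E_\pi d^2\le\mathbb E_\pi(e^{\eta A}-1)^2$. Hence $\|d\|\le2\eta\|A\|$.

Let $Q^+=Q^{\pi^+}_{u'}$. By (1),

$$(1-\gamma)\big(J_{u'}(\pi^+)-J_{u'}(\pi)\big)=\langle d,Q^+\rangle,$$

which proves the first claim.

Let $\Delta=Q^+-Q^\pi_{u'}$, and let $\mathcal P$ be the state-action transition operator of $\pi$. The Bellman equations give $\Delta=\gamma\mathcal P(dQ^++\Delta)$. Since $\gamma\nu_\pi\mathcal P\le\nu_\pi$, Jensen's inequality gives $\|\gamma\mathcal Pf\|\le\sqrt\gamma\|f\|$ for all $f$. Thus $\|\Delta\|\le2h\|d\|/(1-\gamma)$, and

$$\langle d,Q^+\rangle=\langle d,A^\pi_{u'}\rangle+\langle d,\Delta\rangle\ge\eta\|A\|^2\Big(1-3\eta h-\frac{8\eta h}{1-\gamma}\Big)\ge0.\qquad∎$$

### A.1 Convergence Results

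**Proof of Theorem 5.2.** Part (a) follows from (8) and (10), since $b_T\ge0$.

For (b), the Fisher Gram matrix is $M_{ii'}=(1-\gamma)^{-2}\langle A^\pi_{r_i},A^\pi_{r_{i'}}\rangle$. A minimizer $\lambda$ satisfies $\lambda'^\top M\lambda\ge\lambda^\top M\lambda$ for every $\lambda'\in\mathcal W$. By Lemma A.2, an accepted step does not decrease any $\lambda'^\top F$ with $\lambda'\in\mathcal W$. By the same lemma, a rectification step does not increase $G$.

Let $t_1$ be the first accepted time. By induction, $G(\pi_k)\le c+\beta+\iota$ for all $k\ge t_1$. This is the violation bound. Also,

$$\eta\sum_{k<t_1}(G(\pi_k)-c)\le\operatorname{Reg}_{t_1}(\bar\pi)\le K.$$

Let $t_2$ be the time just after the last rectification step, or $0$ if there is none. If $t_2>0$, then $G(\pi_{t_2})\ge c+\beta-\iota$. Therefore $\operatorname{Reg}_{t_2}(\pi_{t_2})\ge0$ gives

$$\eta\sum_{\substack{k<t_2\\\text{accepted}}}\lambda_k^\top\big(F(\pi_k)-F(\pi_{t_2})\big)\le\eta\sum_{k\text{ not accepted}}\big(G(\pi_k)-G(\pi_{t_2})\big)\le K+2\eta T\iota.$$

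All steps from $t_2$ on are accepted. By monotonicity, we may replace $\pi_{t_2}$ by $\pi_T$ on the left and extend the sum to all accepted $k<T$.

For safe $\pi$, the rectification terms of $\operatorname{Reg}_T(\pi)$ are nonnegative, so

$$\eta\sum_{k\text{ accepted}}\lambda_k^\top\big(F(\pi)-F(\pi_k)\big)\le K. \tag{11}$$

Adding the two bounds gives $\mu_T^\top(F(\pi)-F(\pi_T))\le2K+2\eta T\iota=O(1)$. Now apply (2) and (10). ∎

**Proof of Theorem 5.4(b).** Let $N=N_T$. Put $\tilde\lambda_\tau=\lambda_{(\tau)}$ if the values of $\Lambda$ are proportional, and $\tilde\lambda_\tau=\lambda_{(N)}$ otherwise. All $\tilde\lambda_\tau$ are multiples of one probability vector $\bar\lambda$. Moreover, $\sum_\tau|\lambda_{(\tau)}-\tilde\lambda_\tau|=o(N)$. Indeed, this sum is zero in the first case, and by (3) it is at most $2B_1\sum_{\tau\le N}\tau(1-\alpha_\tau)$ in the second.

Let $\pi^*$ maximize $\bar\lambda^\top F$ over safe policies, and put

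$$\Delta_\tau=\bar\lambda^\top\big(F(\pi^*)-F(\pi_{(\tau)})\big)+H\beta/\varsigma.$$

By (7), $\Delta_\tau\ge0$, and then (2) gives $\operatorname{Gap}(\pi_{(\tau)})\le\Delta_\tau$. Inequality (11) holds for every $p$, so

$$B_2\sum_\tau\Delta_\tau\le\sum_\tau|\tilde\lambda_\tau|\Delta_\tau\le K/\eta+o(N)+Nh\beta/\varsigma=o(N).\qquad∎$$

**Proof of Theorem 5.5.** Since $\eta N_T\le|\mu_T|/B_2$, inequality (9) gives $\eta\beta T\le K+(H+\beta/B_2)|\mu_T|$. Hence $|\mu_T|=\Omega(T^{1/4})$. A last accepted time $t$ therefore exists, and $|\mu_t|\ge|\mu_T|-\eta B_1$.

Each $b_j$ is a nonnegative multiple of $\eta$. At time $t$, we have $G_j(\pi_t)\ge c_j-\beta$ whenever $b_j>0$. By (2), (8) and (9),

$$\operatorname{Gap}(\pi_t)\le\frac{K+\beta|b_t|}{|\mu_t|}\le\frac{K(1+\beta/\varsigma)}{|\mu_t|}+\frac{H\beta}{\varsigma}=O(T^{-1/4}).$$

The violation is at most $\beta$ because $\pi_t$ is accepted. ∎

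### A.2 Two Constraints

In both counterexamples we fix the problem, take $\eta$ and $\beta$ small, and let the algorithm run indefinitely. The $T$-step run is an initial segment of this run. Applying (9) with horizon $t$, for which $K=O(1+\eta^2t)$, shows that $|\mu_t|\to\infty$.

**Lemma A.3 (Unused slack).** *In either instance with $\epsilon\le1/4$, there is $\epsilon_0>0$ such that the following holds for small $\beta$. If an accepted iterate has $G_j\le c_j-\epsilon/2$ and $\ell_{3+j}\le0$ for some $j\in\{1,2\}$, then its gap is at least $\epsilon_0$.*

*Proof.* Change the policy to play $+1$ at state $3+j$. This raises $G_j$ by at most $2\epsilon^2\le\epsilon/2$ and leaves the other costs unchanged. It raises $F$ by at least the positive vector $\epsilon^2Y/30$ in Instance I, or $\epsilon^2\delta\mathbf 1$ in Instance II. Apply (7). ∎

**Proof of Theorem 5.3.** We use Instance I. We choose $\epsilon$ small, then a constant $E\ge1$ large, and set $y_0=E/\epsilon$. We then choose $\ell_0$ so that $\max_jG_j(\pi_0)=1$. In Steps 1–3, the $O(\cdot)$ constants do not depend on $\epsilon$, $E$, $\eta$ or $\beta$.

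Reading off the costs from (5),

$$\begin{aligned}G_1&=q_1+q_2-2\epsilon(q_1-q_2)+10\epsilon q_3+\epsilon^2q_4,\\ G_2&=q_1+q_2+2\epsilon(q_1-q_2)-10\epsilon q_3+\epsilon^2q_5.\end{aligned} \tag{12}$$

Thus $\ell_0$ exists by continuity, and playing $-1$ everywhere is strictly safe.

*Step 1: one constraint is always tight.* Suppose $q_1+q_2\in[\frac12,\frac32]$. Then $\min(q_1,q_2)\in[-\frac12,\frac34]$, so

$$|\min(\ell_1,\ell_2)|\le1. \tag{13}$$

An accepted step raises both $\ell_1$ and $\ell_2$ by $\eta(1+O(\epsilon))$, so it raises $q_1+q_2$ by at least $\eta/4$. The other terms of (12) change by $O(\epsilon\eta)$. Hence the step raises both costs. In the same way, a rectification step lowers both costs. Each change is $O(\eta)$. By induction, at all times

$$1-O(\eta)\le\max_jG_j\le1+\beta+O(\eta), \tag{14}$$

and (13) holds.

Write $\Delta$ for the increment over a time interval. We have $\min(\ell_1,\ell_2)=\ell_0+\theta-|b|-\epsilon|x|$ and $|\Delta x|\le2\Delta|b|+\Delta\theta$. So (13) gives, on every interval,

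$$\Delta|b|=\Delta\theta+O(\epsilon\Delta\theta+1). \tag{15}$$

*Step 2: the signs of $x$ and $y$ determine the steps.* For $\lambda\in\mathcal W$, the number $v=Z^\top\lambda$ ranges over $[-1,1]$. By (6),

$$\lambda^\top M\lambda=\omega(\ell_1)(1-\epsilon v)^2+\omega(\ell_2)(1+\epsilon v)^2+\omega(\ell_3)(40\epsilon v)^2+\text{const}.$$

Its derivative in $v$ is $2\epsilon(\omega(\ell_2)-\omega(\ell_1))+O(\epsilon^2)$. If $x\ge E$, then $\ell_2\in[-1,1]$ and $\ell_1\ge2\epsilon E-1$, so the derivative is positive and $v=-1$. Symmetrically, $x\le-E$ forces $v=1$.

If $y\ge E$, then $q_3\ge\frac12$, and (12) gives $G_1-G_2\ge10\epsilon-8\epsilon-2\epsilon^2\ge\epsilon$. By (14), $G_2\le1-\epsilon/2$, so only constraint 1 can be rectified. Symmetrically, if $y\le-E$, then $G_1\le1-\epsilon/2$ and only constraint 2 can be rectified.

*Step 3: the spiral.* We measure durations by $\theta$, which grows by $\eta$ at each accepted step. Start at a time when $|x|\le E$ and $y=S\ge E/\epsilon$.

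While $y\ge E$, Step 2 and (15) give $\Delta x\ge\Delta\theta/2-O(1)$. So after a duration $O(E)$, we have $x\ge E$ until $y$ first drops below $E$. While both $x\ge E$ and $y\ge E$,

$$(\Delta x,\Delta y)=(3,-5)\Delta\theta+O(\epsilon\Delta\theta+1).$$

Hence $y$ drops below $E$ after duration $S/5+O(\epsilon S)$, and at that time $x=3S/5+O(\epsilon S)$.

From then on, while $x\ge E$, we have $\Delta y\le-2\Delta\theta+O(1)$. So after a further duration $O(E)$, we have $y\le-E$ until $x$ first drops below $E$. While both $x\ge E$ and $y\le-E$,

$$(\Delta x,\Delta y)=(-1,-3)\Delta\theta+O(\epsilon\Delta\theta+1).$$

This second leg has duration $3S/5+O(\epsilon S)$. It ends with $|x|\le E$ and $y=-9S/5+O(\epsilon S)$.

The two legs form a half-turn, and the argument now repeats with signs reversed. Let $S_n$ be the value of $|y|$ at the start of half-turn $n$. For small $\epsilon$, we have $S_{n+1}/S_n\in[1.7,1.9]$, and half-turn $n$ has duration in $[0.7S_n,0.9S_n]$. It increases each of $b_1,b_2$ by at least $S_n/6$. It spends a duration $O(E)$ in the strip $|y|<E$.

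*Step 4: domination.* During half-turn $n+1$, we have $\theta\le0.9\sum_{i\le n+1}S_i\le5S_n$. Hence $b_1,b_2\ge\theta/30$, that is, $\ell_4,\ell_5\le0$. By Step 2 and Lemma A.3, every accepted iterate after the first half-turn with $|y|\ge E$ has gap at least $\epsilon_0$. By (10), the run has duration $\Theta(\sqrt T)$ and so contains $O(\log T)$ half-turns. The remaining accepted iterates therefore account for a duration $O(\log T)$. ∎

### A.3 General Weight Rules

**Proof of Theorem 5.4(a).** We use Instance II. Playing $-1$ at states 1 and 2, and uniformly elsewhere, is strictly safe. Put $L=\|Z\|_\infty\ge3$. Choose neighborhoods $\mathcal U^\pm$ of $M^\pm$ on which $\pm Z^\top\Lambda\le-2|\Lambda|$. Choose $\kappa>0$ and $\tau_0$ with $1-\alpha_\tau\ge\kappa/\tau$ for all $\tau\ge\tau_0$.

Call the values of $\theta$ at accepted iterates *nodes*. For small $\eta$, consecutive nodes are at most 1 apart. Regard $z$ as a function of $\theta$, linear between nodes. It is $L$-Lipschitz and satisfies $|z|\le L\theta$.

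The constants are fixed in this order: first $R,k,\delta$; then $\epsilon\le1/10$; then $\chi$ and $E\ge1$; then a large $\theta_0$. Finally, $\eta$ and $\beta\le\min(\epsilon^2,\chi)$ are small.

*Step 1: the weights respond.* Let $\theta'<\theta''$ be nodes, and suppose $M\in\mathcal U^+$ at every node in $[\theta',\theta'')$. We claim that, for a constant $R\ge1$ depending only on $\kappa,L,B_1,B_2$:

(i) once the slope of $z$ is nonpositive on $[\theta',\theta'']$, it stays nonpositive;

(ii) the slope of $z$ is at most $-1$ on $[R\theta',\theta'']$.

The slope during accepted step $\tau$ is $Z^\top\lambda_{(\tau)}/|\lambda_{(\tau)}|$, so (i) follows from (3).

For (ii), let $\tau'$ be the larger of $\tau_0$ and the index of the step starting at $\theta'$. Then $\eta B_2\tau'\le\theta'$. A step $\tau$ that reaches $R\theta'$ has $\eta B_1\tau\ge(R-1)\theta'$, so $\tau/\tau'\ge(R-1)B_2/B_1$. By (3), $\lambda_{(\tau)}$ is a convex combination of values of $\Lambda$ on $\mathcal U^+$ and the weight vector held before $\theta'$. The latter has coefficient $w\le(\tau'/\tau)^\kappa$. For large $R$,

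$$(Z+\mathbf 1)^\top\lambda_{(\tau)}\le w(L+1)B_1-(1-w)B_2\le0.$$

This proves (ii). The same claims hold for $\mathcal U^-$ with $-z$ in place of $z$. We now fix

$$C=(L+1)R,\qquad k=\frac1{32C},\qquad\Gamma=\frac{2C}{k},\qquad\delta=\frac1{8\Gamma^2}.$$

*Step 2: rectification computes running maxima.* For $j=1,2$,

$$|G_j-\epsilon\tanh(\epsilon y_j)|\le2\epsilon^2. \tag{16}$$

Hence $y_j\le4$ at every accepted iterate, and $y_j\ge-4$ just after constraint $j$ is rectified. Since $b_1$ never decreases, at each node it is within 4 of the running maximum of $k|\mu|+Z^\top\mu$. Likewise, $b_2$ is within 4 of the running maximum of $k|\mu|-Z^\top\mu$. Define

$$U(\theta)=\max_{\theta_0\le s\le\theta}\big[z(s)-k(\theta-s)\big],\qquad D(\theta)=\min_{\theta_0\le s\le\theta}\big[z(s)+k(\theta-s)\big].$$

Then $D\le z\le U$. The function $U$ falls at rate at most $k$, and $D$ rises at rate at most $k$. At every node,

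$$|y_1-(z-U)|\le4,\qquad|y_2-(D-z)|\le4,\qquad|x-(U+D-z)|\le8. \tag{17}$$

*Step 3: the sign of $x$ selects the Gram matrix.* Let $\bar v$ be the mean of $v$ at state 3. Since $G_{2+l}=n_l^\top\bar v$, acceptance implies $\|\bar v\|_\infty\le2m\chi$.

Given $\sigma$, the law of $v$ is proportional to $\exp(v^\top\zeta)$ on the symmetric spanning set $V^\sigma$. Along any ray $\zeta=s\hat\zeta$, the conditional mean of $\hat\zeta^\top v$ vanishes at $s=0$ and is strictly increasing in $s$. By compactness of the unit sphere, $\zeta\to0$ as $\chi\to0$, uniformly over accepted iterates.

As $\zeta\to0$ and $\sigma x\to\infty$, the policy at state 3 tends to the uniform distribution on $\{\sigma\}\times V^\sigma$. By (6), its contribution to $M$ tends to $M^\sigma$. The other states contribute $O(\epsilon^2)$. Using (17), we can therefore choose $\epsilon$, then $\chi$ and $E$, so that at every node

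$$\pm(U+D-z)\ge E\ \Longrightarrow\ M\in\mathcal U^\pm. \tag{18}$$

*Step 4: the oscillation never stops.* Call a node $\theta'$ a *positive start* if $z\ge\theta'/4$ and $D\ge E$ there. Call it a *negative start* if $z\le-\theta'/4$ and $U\le-E$. The node $\theta_0$ is a positive start. We show that every positive start $\theta'$ is followed by a negative start $\theta''\in[4C\theta',\Gamma\theta']$. The opposite case is symmetric.

Let $\theta_1$ be the first node after $\theta'$ with $U<E$. We claim that $M\in\mathcal U^+$ at all nodes $\theta\in[\theta',\theta_1)$. Suppose this holds at the earlier nodes of the interval. By (i), the minimum of $z$ on $[\theta',\theta]$ is attained at an endpoint. Since $z(\theta')\ge D(\theta')\ge E$, we get $D(\theta)\ge\min(E,z(\theta))$. Therefore

$$U+D-z\ge\min(E+U-z,\ U)\ge E,$$

and (18) completes the induction.

By (ii), on $[R\theta',\theta_1]$ we have $z\le C\theta'-\theta$ and $U\le C\theta'-k\theta$. In particular, $\theta_1\le C\theta'/k+1$. On the other hand, $U\ge\theta'/4-k\theta$ for $\theta\ge\theta'$. Taking $\theta_0\ge8E$ gives $\theta_1\ge\theta'/(8k)=4C\theta'$. Thus $z\le-\theta/2$ on $[2C\theta',\theta_1]$.

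After $\theta_1$ we have no control over the weights. However, $z$ is $L$-Lipschitz. For large $\theta_0$, it satisfies $z\le-\theta/4\le-2E$ for a further duration $2E/k+1$. During this time,

$$U(\theta)\le\max\{E-k(\theta-\theta_1),\,-2E\}.$$

So the first node $\theta''>\theta'$ with $U\le-E$ occurs within this duration. It is a negative start, and $\theta''\le\Gamma\theta'$. We call $[\theta',\theta'']$ a phase, and record that

$$U\ge-E-1\ \text{ on }[\theta',\theta''],\qquad z\le-\theta/4\ \text{ on }[2C\theta',\theta'']. \tag{19}$$

*Step 5: domination.* Consider a phase other than the first, and by symmetry suppose that it has a positive start $\theta'$. The mirror image of (19), applied to the previous phase, gives $D(\theta')\le E+1$. Hence, on $[\theta',2C\theta']$,

$$U-D\ge\theta'/4-E-1-4Ck\theta'=\theta'/8-E-1.$$

On the rest of the phase, (19) gives $U-D\ge U-z\ge\theta/4-E-1$. By (17), for large $\theta_0$, every node of the phase satisfies

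$$y_1+y_2\le E+9-\theta_0/8\le-2/\epsilon.$$

So $\epsilon y_j\le-1$ for some $j\in\{1,2\}$, and (16) gives $G_j\le-\epsilon/2$.

Every phase but the first starts at some $\theta'\ge4C\theta_0\ge16\theta_0$. If the start is positive, then $b_1\ge z-\theta_0-4\ge\theta'/8$ there. If it is negative, then likewise $b_2\ge\theta'/8$. From the third phase on, therefore,

$$b_1,b_2\ge\frac{\theta}{8\Gamma^2}\ge\delta|\mu|,$$

which means $\ell_4,\ell_5\le0$. By Lemma A.3, every accepted iterate with $\theta\ge\Gamma^2\theta_0$ has gap at least $\epsilon_0$. This excludes only the first $O(1/\eta)=O(\sqrt T)$ accepted iterates, and proves (a).

The final assertion of Theorem 5.4 follows from (a) and (b), because positive definite matrices are dense among positive semidefinite ones. ∎
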